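# The Approximation Ratio of Proximal N:M Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal pruning makes a linear layer N:M sparse by running proximal gradient steps on the local squared loss while the strength of a regularizer grows. We determine how far its loss can be from that of the best mask, in terms of the condition number $\kappa$ of the normalized Hessian. For the method of Kübler et al. (2025), with its step size, $N\ge2$, and any nondecreasing unbounded schedule, the worst-case ratio is exactly $\left(\frac{\kappa+1}{3-\kappa}\right)^2$ when $\kappa<3$. It is infinite for $\kappa\ge3$, and for each fixed $\kappa>3$ it grows exponentially with the dimension. One-shot pruning with WandA has ratio at most $\kappa$.

The same exact ratio holds for every lower semicontinuous, coordinatewise monotone N:M regularizer that does not dominate a positive multiple of the squared distance to the sparse set. Those that do dominate one have ratio $O(\kappa)$, with a constant that depends on the regularizer and its initial strength.

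## 1 INTRODUCTION

Post-training pruning lowers the cost of serving large language models, and hardware support has made N:M sparsity a common target. Fast heuristics such as WandA (Sun et al., 2024) and SparseGPT (Frantar & Alistarh, 2023) choose the mask in a single pass. Kübler et al. (2025) let it emerge gradually. They penalize each cell of $M$ weights with a product regularizer, show how to evaluate its proximal operator for 2:4 sparsity, and raise the penalty until the weights are sparse. Their experiments show a lower local loss, which they attribute to cells influencing each other before the mask is fixed.

We ask what guarantee this method admits, and whether a better schedule or regularizer can improve it. We keep its initialization and step size, and assume exact proximal steps.

Our main contribution is a lower bound that matches a new upper bound. For the product regularizer with $N\ge2$, and for every schedule, the worst-case ratio to the optimal loss is
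$$
\left(\frac{\kappa+1}{3-\kappa}\right)^2\quad\text{if }\kappa<3,
\qquad\qquad \infty\quad\text{if }\kappa\ge3 .
$$
For fixed $\kappa>3$ it is $e^{\Theta(d)}$ in dimension $d$. At $\kappa=2$, for example, the ratio is $9$, whereas that of WandA is at most $2$.

The failure comes from cells that freeze at very different times. Pruning one cell displaces the weights of cells that are still free. These freeze on the wrong mask and displace later cells in turn. Our second contribution identifies, within a broad class, exactly which regularizers allow this. Adding a quadratic term to the product regularizer restores a dimension-free guarantee for every $\kappa$.

All proofs are in Appendix A.

## 2 PROBLEM AND RELATED WORK

### 2.1 One-Shot Pruning with Squared Loss

The local squared loss separates over rows, so we consider one row $w^*\in\mathbb R^d$, divided into cells of $M$ weights. Fix $1\le N<M$. Let $\mathbb S$ be the set of vectors with at most $N$ nonzeros per cell, and let $\operatorname{dist}$ be the Euclidean distance to $\mathbb S$. For a Hessian $H\succ0$ and $w^*\notin\mathbb S$, put
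$$
L(w)=(w-w^*)^\top H(w-w^*),\qquad L_{\rm opt}=\min_{w\in\mathbb S}L(w).
$$
Kübler et al. rescale the features so that $H$ has unit diagonal. We measure the condition number $\gamma_{\max}/\gamma_{\min}$ of $H$ after this rescaling. WandA then returns a Euclidean projection of $w^*$ onto $\mathbb S$. If the condition number is at most $\kappa$, its loss is at most
$$
\gamma_{\max}\operatorname{dist}(w^*)^2\le\kappa L_{\rm opt}.\tag{1}
$$

### 2.2 Proximal Pruning

We call $r:\mathbb R^M\to[0,\infty)$ *admissible* if:

- it is lower semicontinuous;
- $r(w)\le r(w')$ whenever $|w_i|\le|w'_i|$ for all $i$;
- $r(w)=0$ exactly when $\|w\|_0\le N$.

On $\mathbb R^d$ we sum $r$ over the cells. Kübler et al. propose
$$
r_{N:M}(w)=\sum_{|I|=N+1}\ \prod_{i\in I}|w_i|.
$$
They also discuss three simpler regularizers: $R_0=\max\{\|w\|_0-N,0\}$, the sum $R_1$ of the $M-N$ smallest magnitudes, and $R_2=\frac12\operatorname{dist}^2$. All four are admissible. The quantity that separates them is
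$$
c(r)=\inf_{\|w\|_0>N}\frac{r(w)}{R_2(w)} .
$$
A regularizer that is homogeneous of degree other than two has $c(r)=0$. This covers $R_0$, $R_1$, and $r_{N:M}$ for $N\ge2$.

A *schedule* is a positive nondecreasing sequence $\lambda_k\to\infty$. The pruner starts at $w^0=w^*$ and iterates
$$
z^k=w^k-\frac{H(w^k-w^*)}{\gamma_{\max}},\qquad
w^{k+1}\in\arg\min_w\Big\{\tfrac12\|w-z^k\|^2+\lambda_k r(w)\Big\}.\tag{2}
$$
Ties are broken by one fixed rule in all cells. The pruner stops at the first iterate in $\mathbb S$ and runs masked gradient descent. Let $L_{\rm prox}$ be the smallest loss on the resulting mask. Some regularizers never produce exact zeros, so if no iterate is sparse we set $L_{\rm prox}=\limsup_kL(w^k)$.

For a given regularizer and schedule, let $\mathcal A_d(\kappa)$ be the supremum of $L_{\rm prox}/L_{\rm opt}$ over all $w^*\in\mathbb R^d\setminus\mathbb S$ and all unit-diagonal $H$ with condition number at most $\kappa$. Put $\mathcal A(\kappa)=\sup_d\mathcal A_d(\kappa)$.

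### 2.3 Guarantees for Thresholding Methods

Kübler et al. prove that their 2:4 proximal step can be solved exactly. ProxSparse (Liu et al., 2025) gives a faster solver and proves convergence to critical points for a fixed penalty. Neither work bounds the final loss relative to the best mask. The regularizer $R_1$ is a cellwise trimmed lasso (Bertsimas et al., 2017), and $R_2$ is the penalty of proximal distance algorithms (Keys et al., 2019).

The closest theory concerns iterative hard thresholding (Blumensath & Davies, 2009). The condition $\kappa<3$ appears there as a sufficient condition under a different step size (see Jain & Kar, 2017). Zhao & Luo (2020) improve it using a sharp bound for one thresholding step, due to Shen & Li (2016). With the step size in (2), that one-step bound gives a contraction only for $\kappa<(3+\sqrt5)/2$.

Liu & Barber (2018) obtain sharp conditions for general thresholding operators when the competitor is sparser than the output. Their lower bound initializes the algorithm at a bad stationary point. In our setting the algorithm starts at the unconstrained minimizer, so we must show that it reaches a bad mask by itself.

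We use a classical fact for this: the Hilbert matrix $1/(i-j)$ has bounded norm, while its triangular part does not (Kwapień & Pełczyński, 1970). The same phenomenon underlies Menshov's divergent orthogonal series.

## 3 APPROXIMATION RATIO OF PROXIMAL PRUNING

Write
$$
B=I-H/\gamma_{\max},\qquad e^k=w^k-w^*,\qquad f^k=z^k-w^{k+1}.
$$
Then
$$
z^k=w^*+Be^k,\qquad e^{k+1}=Be^k-f^k.\tag{3}
$$
We need two properties of the proximal step. Both hold for each cell and for the whole row.

**Fact 1 (Shrinkage).** *Let $r$ be admissible. Each $f_i^k$ lies between $0$ and $z_i^k$, and*
$$
\|f^k\|^2+2\lambda_kr(w^{k+1})\le\min\big\{\operatorname{dist}(z^k)^2,\ 2\lambda_kr(z^k)\big\}.
$$

### 3.1 Well-Conditioned Hessians

**Theorem 2 (Upper bound).** *Suppose $H$ has condition number at most $\kappa<3$. For every admissible $r$ and every sequence $\lambda_k>0$, all iterates satisfy*
$$
L(w^k)\le\left(\frac{\kappa+1}{3-\kappa}\right)^2L_{\rm opt}.
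$$

A small example explains the constant. Let two features have correlation $\theta=\frac{\kappa-1}{\kappa+1}$ and dense weights $x>\epsilon\ge0$, and suppose only one may be kept. If we prune $x$, the best value for the other weight is $\epsilon+\theta x$. A gradient step then raises the pruned weight to $(1-\theta)x$. The wrong mask is therefore stable when $\epsilon>(1-2\theta)x$. Its loss exceeds the optimum by the factor $(x/\epsilon)^2$, and
$$
1-2\theta=\frac{3-\kappa}{\kappa+1}.
$$
This example gives no reason for the pruner to choose that mask. We now construct instances in which it does.

### 3.2 Coupling the Cells

Fix $\kappa>1$ and $0<\delta\le1/4$, and put
$$
\theta=\frac{\kappa-1}{\kappa+1},\qquad \rho=1-\frac1\kappa=\frac{2\theta}{1+\theta}.
$$
Choose an integer $\Gamma\ge2/\delta$ with $\frac{\theta\delta}{20}\ln\frac\Gamma2\ge\kappa+4$. Set
$$
C=1+\ln\Gamma,\qquad b=\lceil108\kappa C^2/\delta\rceil,\qquad m=\Gamma b.
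$$
For $n>m$, define the $n\times n$ matrix $T_{ij}=h_{i-j}$ by
$$
h_l=\begin{cases}
(1-\delta)/b,&1\le l\le b,\\
\delta/(10\,l),&b<|l|\le m,\\
0,&\text{otherwise.}
\end{cases}
$$
Let $x_i=x_0\sigma^i$, where $x_0>0$ and $\sigma\in\{1,2^{1/m}\}$, and let
$$
\epsilon_i=\begin{cases}
(\kappa+4+2C)\,x_i,&i\le m,\\
\max\{0,\,1-2\theta+3\delta\}\,x_i,&i>m.
\end{cases}
$$
Cell $i$ will have to choose between the weights $x_i$ and $\epsilon_i$. Once the first $t$ cells have pruned their weights $x_j$, the second weight of cell $i$ will be close to
$$
S_i(t)=\epsilon_i+\theta\sum_{j\le t}T_{ij}x_j .
$$

**Lemma 3 (Partial sums).** *We have $\|T\|\le1$. For all $1\le i\le n$ and $0\le t\le n$:*

1. *$S_i(i-1)\ge(\kappa+4)x_i$;*
2. *$S_i(t)\ge(1-\theta+\delta)x_i$ if $t\ge i$;*
3. *$|S_i(t)|\le(\kappa+4+4C)x_i$.*

The Hilbert part of $T$ makes the second weight large just before its cell freezes. Later cells cancel this excess, but the averaging part keeps the wrong choice stable.

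We complete $T$ to the orthogonal matrix (Halmos, 1950)
$$
U=\begin{pmatrix}T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\end{pmatrix},
\qquad\text{and put}\qquad
J=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}.
$$
Thus $J^2=I$. We name the four blocks of coordinates of $J$, each of length $n$, by $p,p',q,q'$.

The row $w^*$ contains $n$ *groups*. Group $i$ consists of $\mu_i$ identical cells. Each of these cells has:

- a $p$-weight equal to $\tau_i:=x_i/\sqrt{\mu_i}$;
- a $q$-weight equal to $\epsilon_i/\sqrt{\mu_i}$;
- $N-1$ *anchors* equal to $a_i$;
- zeros in the remaining positions.

All groups use the same $N+1$ positions. We add $2n$ all-zero cells and assign one position in each to a coordinate of $p'$ or $q'$.

Let $V:\mathbb R^{4n}\to\mathbb R^d$ be the isometry that sends the coordinate vectors of $p_i$ and $q_i$ to the normalized sums of their $\mu_i$ copies, and those of $p'_i,q'_i$ to their assigned positions. The Hessian is
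$$
H=I+\theta VJV^\top .\tag{4}
$$
It has unit diagonal and extreme eigenvalues $1\pm\theta$, so its condition number is $\kappa$.

### 3.3 Freezing the Cells in Order

Put $\xi=1/b$ and $D=2\kappa+5+4C$, and choose an integer $K\ge1$ with $\rho^K\le\xi$. Let $r[a,u]$ be the value of $r$ on a cell whose anchors equal $a$, whose $p$- and $q$-weights equal $u$, and whose other entries vanish.

We call the instance *timed* if all $a_i\ge8\tau_i$ and there are integers $k_0=0$ and $k_i\ge k_{i-1}+K$ such that, for every $i$,
$$
2\lambda_k\,r[a_i,D\tau_i]\le\xi^2\tau_i^2\qquad\text{for }k\le k_{i-1},\tag{5}
$$
$$
\lambda_k\,r[a_i/2,\ \xi^2\tau_i/4]>2\tau_i^2\qquad\text{for }k\ge k_i-K.\tag{6}
$$
The penalty on group $i$ is thus negligible until time $k_{i-1}$ and dominant before time $k_i$.

**Lemma 4 (Wrong mask).** *For an admissible $r$ and a timed instance,*
$$
L_{\rm prox}/L_{\rm opt}\ge\|x\|^2/\|\epsilon\|^2 .
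$$

**Lemma 5 (Timing).** *Let $r$ be admissible with $c(r)=0$. For every schedule, every $n>m$ and either value of $\sigma$, one can choose the positions, $x_0$, the $a_i$ and the $\mu_i$ so that the instance is timed. For $r=r_{N:M}$ with $N\ge2$, one can take all $\mu_i=1$ and all weights at most $1$.*

### 3.4 The Exact Ratio

**Theorem 6 (Exact ratio).** *For every admissible $r$ with $c(r)=0$ and every schedule,*
$$
\mathcal A(\kappa)=\begin{cases}
\left(\dfrac{\kappa+1}{3-\kappa}\right)^2,&1\le\kappa<3,\\[2mm]
\infty,&\kappa\ge3.
\end{cases}
$$

Since $\frac{\kappa+1}{3-\kappa}\ge\kappa$ for $\kappa<3$, this ratio is always at least the square of the WandA bound (1).

**Theorem 7 (Exponential growth).** *Let $r=r_{N:M}$ with $2\le N<M$, and fix $\kappa>3$. There are $c_1,c_2>0$, depending only on $\kappa,N,M$, such that for every schedule and all sufficiently large multiples $d$ of $M$,*
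$$
\exp(c_1d)\le\mathcal A_d(\kappa)\le\exp(c_2d).
$$

## 4 CONSEQUENCES

### 4.1 Scheduling $\lambda$

Theorems 6 and 7 apply to $\lambda_k=\lambda_0\beta^k$ for every $\lambda_0>0$ and $\beta>1$. Slowing the schedule therefore leaves the worst case unchanged.

Kübler et al. also propose dividing the schedule by the mean magnitude of the dense weights. For $r_{N:M}$ with $N\ge2$, both theorems hold for this variant too. Take the instance from Lemma 5, whose weights are at most $1$. Append one uncoupled cell with a single nonzero weight, chosen so that the mean magnitude is exactly $1$. This cell never changes, and the schedule is the one for which the instance was timed.

### 4.2 Other Regularizers

The hypothesis $c(r)=0$ in Theorem 6 is necessary.

**Theorem 8 (Quadratic growth).** *Let $r$ be admissible with $c(r)>0$, and let $H$ have condition number at most $\kappa$. For every schedule, $\operatorname{dist}(w^k)\to0$, and all iterates satisfy*
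$$
L(w^k)\le8\kappa\max\Big\{1,\frac1{c(r)\lambda_0}\Big\}L_{\rm opt}.
$$
*For $r=R_2$ they satisfy $L(w^k)\le\kappa L_{\rm opt}$.*

For a fixed schedule, an admissible regularizer thus has a dimension-free guarantee at every condition number if and only if $c(r)>0$. In particular, $r_{2:4}+\alpha R_2$ has such a guarantee for every $\alpha>0$. On sorted nonnegative cells the new term is $\frac\alpha2(w_3^2+w_4^2)$. It keeps the Hessians of the proximal subproblems affine in $w$, which is the property behind the three-case solver of Kübler et al.

## 5 Discussion

For the product regularizer with $N\ge2$, no schedule improves the worst-case ratio, and neither does switching to $R_0$ or $R_1$. A dimension-free guarantee for $\kappa\ge3$ requires a regularizer that dominates a multiple of the squared distance to the sparse set.

These are worst-case statements and do not contradict the gains observed on language models. The dimensions in our construction are very large, and $c_1$ is very small. The exponential examples also use weights of exponentially different magnitudes. The threshold $3$ is proved for the step size in (2). We leave open the ratio for other step sizes and the rate of growth in $d$ at $\kappa=3$.

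## Impact Statement

This work is theoretical. It clarifies which guarantees a class of compression methods can offer, and we foresee no specific societal risk.

## References

- Bertsimas, D., Copenhaver, M. S., and Mazumder, R. The trimmed lasso: Sparsity and robustness. arXiv:1708.04527, 2017.
- Blumensath, T. and Davies, M. E. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 2009.
- Frantar, E. and Alistarh, D. SparseGPT: Massive language models can be accurately pruned in one-shot. *ICML*, 2023.
- Halmos, P. R. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.
- Jain, P. and Kar, P. Non-convex optimization for machine learning. arXiv:1712.07897, 2017.
- Keys, K. L., Zhou, H., and Lange, K. Proximal distance algorithms: Theory and practice. *JMLR* 20, 2019.
- Kübler, J. M., Wang, Y.-X., Sabach, S., Ansari, N., Kleindessner, M., Budhathoki, K., Cevher, V., and Karypis, G. A proximal operator for inducing 2:4-sparsity. arXiv:2501.18015, 2025.
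- Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
- Liu, H. and Barber, R. F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.
- Liu, H., Saha, R., Jia, Z., Park, Y., Huang, J., Sabach, S., Wang, Y.-X., and Karypis, G. ProxSparse: Regularized learning of semi-structured sparsity masks for pretrained LLMs. *ICML*, 2025.
- Shen, J. and Li, P. A tight bound of hard thresholding. arXiv:1605.01656, 2016.
- Sun, M., Liu, Z., Bair, A., and Kolter, J. Z. A simple and effective pruning approach for large language models. *ICLR*, 2024.
- Zhao, Y.-B. and Luo, Z.-Q. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451, 2020.

## A Proofs

We write $\|v\|_Q^2=v^\top Qv$. When proving upper bounds, we divide $H$ by $\gamma_{\max}$, which changes neither the iterates nor the ratios. Then $B=I-H$ and $0\preceq B\preceq(1-1/\kappa)I$. Expanding both sides shows that, for every $w$,
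$$
L(w)+\|w-w^k\|_B^2=\|w-z^k\|^2+\|e^k\|_{BH}^2.\tag{7}
$$
We denote by $\bar w$ a minimizer of $L$ on $\mathbb S$.

### A.1 Proof of Fact 1

Suppose a coordinate of $w^{k+1}$ lies outside the interval between $0$ and $z_i^k$. Moving it to the nearest endpoint strictly decreases the quadratic term and does not increase $r$, which contradicts optimality. For the inequality, compare $w^{k+1}$ with a projection of $z^k$ onto $\mathbb S$, and with $z^k$ itself. ∎

### A.2 Proof of Theorem 2

Let $s=\frac{\kappa+1}{3-\kappa}$, and let $P$ be the projection onto the coordinates where $\bar w$ vanishes. Define
$$
y^k=Pz^k,\qquad F_k=\|y^k\|^2+\|e^k\|_{BH}^2 .
$$
Fact 1 gives $\|f^k\|\le\operatorname{dist}(z^k)\le\|y^k\|$. Hence $L(w^{k+1})\le F_k$ by (7). Also,
$$
F_0\le\|w^*-\bar w\|^2\le\kappa L_{\rm opt}\le s^2L_{\rm opt}.
$$
By induction, it suffices to prove that $F_{k+1}\ge F_k$ implies $F_{k+1}\le s^2L_{\rm opt}$.

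Assume $F_{k+1}\ge F_k$, and put
$$
\phi=y^{k+1},\quad\psi=He^{k+1},\quad\Delta=e^k-e^{k+1},\quad v=\phi+\psi,\quad v'=\phi-\psi .
$$
Then $y^k=\phi+PB\Delta$ and $f^k=B\Delta-\psi$. The assumption reads
$$
F_k-F_{k+1}=2\langle v,B\Delta\rangle+\|PB\Delta\|^2+\|\Delta\|_{BH}^2\le0.\tag{8}
$$

The first part of Fact 1 gives $\langle f^k,y^k\rangle\ge\|Pf^k\|^2$. Therefore
$$
-2\langle f^k,\phi\rangle\le-2\|Pf^k\|^2+2\langle Pf^k,PB\Delta\rangle\le\tfrac12\|PB\Delta\|^2 .
$$
Together with $\|f^k\|\le\|y^k\|$, this yields
$$
\|v-B\Delta\|^2=\|\phi-f^k\|^2\le2\|\phi\|^2+2\langle\phi,B\Delta\rangle+\tfrac32\|PB\Delta\|^2 .
$$
We substitute $2\phi=v+v'$, and then use (8) and $BH+B^2=B$:
$$
\begin{aligned}
\|v\|^2-2\|\phi\|^2
&\le\tfrac32\big(2\langle v,B\Delta\rangle+\|PB\Delta\|^2\big)+\langle v',B\Delta\rangle-\|B\Delta\|^2\\
&\le\langle v',B\Delta\rangle-\|\Delta\|_B^2\\
&\le\tfrac14\|v'\|_B^2 .
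\end{aligned}\tag{9}
$$

Let $A=H^{-1}-I$. Then $B\preceq A\preceq(\kappa-1)I$, $Be^{k+1}=A\psi$, and $F_{k+1}=\|\phi\|^2+\|\psi\|_A^2$. Since $\phi\perp\bar w$,
$$
\|\phi\|^2=\langle\phi,z^{k+1}\rangle=\langle\phi,w^*-\bar w\rangle+\langle\phi,A\psi\rangle .
$$
Young's inequality gives
$$
2s\langle\phi,w^*-\bar w\rangle\le s^2L_{\rm opt}+\|\phi\|^2+\|\phi\|_A^2 .
$$
Combining these relations,
$$
\begin{aligned}
F_{k+1}-s^2L_{\rm opt}
&\le\|\phi\|_A^2+\|\psi\|_A^2+2s\langle\phi,A\psi\rangle-2(s-1)\|\phi\|^2\\
&=\tfrac{s+1}2\|v\|_A^2-\tfrac{s-1}2\|v'\|_A^2-2(s-1)\|\phi\|^2\\
&\le(s-1)\big(\|v\|^2-2\|\phi\|^2-\tfrac12\|v'\|_B^2\big).
\end{aligned}
$$
The last step uses $(s+1)(\kappa-1)=2(s-1)$. By (9), the right side is nonpositive. ∎

### A.3 Proof of Lemma 3

We first record three bounds that are also used in the next proof:
$$
|T_{ij}|\le\xi,\qquad \sum_l|h_l|\le C,\qquad x_j\le2x_i\ \text{ whenever }|i-j|\le m.\tag{10}
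$$

For $0<\omega\le\pi$, consider $\sum_{b<l\le m}\sin(l\omega)/l$. The terms with $l\le1/\omega$ contribute at most $1$ in absolute value. By summation by parts, the others contribute at most $\omega/\sin(\omega/2)\le\pi$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol, so
$$
\|T\|\le1-\delta+\frac{\delta(1+\pi)}5\le1 .
$$

By (10), $|S_i(t)-\epsilon_i|\le2Cx_i$. This proves item 3, and items 1 and 2 for $i\le m$.

Let $i>m$, so that all lags $1,\dots,m$ occur in row $i$. Item 1 follows from
$$
\sum_{j<i}T_{ij}\frac{x_j}{x_i}\ge\frac\delta{20}\sum_{b<l\le m}\frac1l\ge\frac\delta{20}\ln\frac\Gamma2 .
$$
For $t\ge i$, the lags missing from $S_i(t)$ are negative and have $h_l\le0$. Convexity of $\sinh$ on $[0,\infty)$ gives $\sigma^l-\sigma^{-l}\le3l/(2m)$ for $0\le l\le m$. Hence
$$
\sum_{j\le t}T_{ij}\frac{x_j}{x_i}\ge\sum_lh_l\sigma^{-l}\ge(1-\delta)2^{-1/\Gamma}-\frac{3\delta}{20}\ge1-2\delta .
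$$
Thus $S_i(t)/x_i\ge1-2\theta+3\delta+\theta(1-2\delta)\ge1-\theta+\delta$. ∎

### A.4 Proof of Lemma 4

Put $\zeta=6\kappa C\xi$. The choice of $b$ gives $9C\zeta\le\delta/2$.

**Reduced dynamics.** For the Hessian (4), $B=\frac\rho2(I-VJV^\top)$. Copies within a group stay equal, and uncoupled zero weights stay zero. Each of the $2n$ additional cells has at most one nonzero entry, so $f^k$ vanishes on it.

We use the coordinates given by $V^\top$, which multiplies the $p$- and $q$-entries of group $i$ by $\sqrt{\mu_i}$. In these coordinates $B^j=\frac{\rho^j}2(I-J)$ for $j\ge1$. Define
$$
\Phi^k=\frac12\sum_{j=1}^k\rho^jf^{k-j},\qquad\text{so that}\qquad\Phi^{k+1}=\rho\Phi^k+\frac\rho2f^k .
$$
By (3),
$$
z_p^k=x-\Phi_p^k+T^\top\Phi_q^k,\qquad z_q^k=\epsilon-\Phi_q^k+T\Phi_p^k.\tag{11}
$$

Say that time $k$ is in *phase* $t<n$ if $k_{t-1}\le k<k_t$, and in phase $n$ if $k\ge k_{n-1}$. We prove by induction that, at each time $k$ in phase $t$,
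$$
|z^k_{p,i}|\le2x_i,\quad|z^k_{q,i}|\le Dx_i\qquad\text{for all }i,\tag{12}
$$
$$
z^k_{q,i}\ge|z^k_{p,i}|+\tfrac\delta2x_i\qquad\text{for }i\le t.\tag{13}
$$

**Consequences of the invariants.** Suppose (12) and (13) hold through time $k$. Deleting its $p$-weight makes a cell sparse. Fact 1 therefore gives
$$
(f^k_{p,i})^2+(f^k_{q,i})^2\le(z^k_{p,i})^2\le4x_i^2 .
$$
It also shows that a proximal step changes an anchor by at most $2\tau_i$. Anchors are uncoupled, and $B$ multiplies their errors by $\rho/2\le1/2$. By induction, an anchor of $z^k$ lies in $[a_i-2\tau_i,a_i]$, and an anchor of $w^{k+1}$ is at least $a_i-4\tau_i\ge a_i/2$.

By (5) and Fact 1,
$$
|f^k_{p,i}|,\ |f^k_{q,i}|\le\xi x_i\qquad\text{if }k\le k_{i-1}.\tag{14}
$$

If $k\ge k_{i-1}$, then (13) applies to group $i$ and gives $w^{k+1}_{q,i}\ge\delta x_i/2$. Suppose further that $k\ge k_i-K$. By Fact 1, each cell of the group has $\lambda_kr(w^{k+1})\le2\tau_i^2$. So (6) and monotonicity of $r$ force $|w^{k+1}_{p,i}|\le\xi^2x_i/4$. Moreover,
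$$
(f^k_{q,i})^2\le(z^k_{p,i})^2-(f^k_{p,i})^2\le2|z^k_{p,i}|\,|w^{k+1}_{p,i}|\le\xi^2x_i^2 .
$$
In particular,
$$
|w^{k+1}_{p,i}|,\ |f^k_{q,i}|\le\xi x_i\qquad\text{if }k\ge k_i-K.\tag{15}
$$

**Induction step.** Let $k$ be in phase $t$, and assume the invariants at all earlier times. This includes the base case $k=0$.

*Step 1: the effect of $\Phi_q$ on $z_p$ is small.* Since $\sum_{j\ge1}\rho^j=\kappa-1$, we have $|\Phi^k_{q,i}|\le\kappa x_i$ for every $i$. For $i>t$, (14) gives
$$
|\Phi^k_{p,i}|,\ |\Phi^k_{q,i}|\le\kappa\xi x_i .
$$
For $i<t$, (15) applies to the last $K$ steps, so
$$
|\Phi^k_{q,i}|\le\kappa(\xi/2+\rho^K)x_i\le2\kappa\xi x_i .
$$
Treating index $t$ separately and using (10),
$$
|(T^\top\Phi_q^k)_i|\le(2\kappa\xi+4\kappa C\xi)x_i\le\zeta x_i.\tag{16}
$$
The same argument proves (16) at every earlier time.

*Step 2: the $p$-weights.* By Fact 1, (11) and (16), each update of $\Phi=\Phi_{p,i}$ has the form
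$$
\Phi\ \mapsto\ \rho\Phi+\frac\rho2\,\omega\,(x_i-\Phi+\eta),\qquad0\le\omega\le1,\quad|\eta|\le\zeta x_i .
$$
This map is increasing in $\Phi$. Since $\frac\rho2(1+\theta)=\theta$, it preserves the interval $[0,\theta(1+\zeta)x_i]$, which contains the initial value $0$. Hence $|z^k_{p,i}|\le2x_i$.

For $i<t$, (15) shows that each of the last $K$ updates satisfies
$$
|\Phi_{\rm new}-\theta x_i|\le\frac\rho2|\Phi-\theta x_i|+\frac\rho2(\zeta+\xi)x_i .
$$
Consequently, for $i<t$,
$$
|\Phi^k_{p,i}-\theta x_i|\le(\rho^K+\zeta+\xi)x_i\le2\zeta x_i,
\qquad|z^k_{p,i}|\le(1-\theta+3\zeta)x_i.\tag{17}
$$

*Step 3: the $q$-weights.* In the sum $(T\Phi_p^k)_i$, use (17) for the indices below $t$ and Step 1 for those above $t$. Index $t$ contributes at most $4\xi x_i$. Thus, for every $i$,
$$
|z^k_{q,i}-S_i(t-1)|\le5C\zeta x_i+|\Phi^k_{q,i}|.\tag{18}
$$
The last term is at most $\kappa x_i$ for $i=t$, and at most $\zeta x_i$ otherwise. Item 3 of Lemma 3 now gives $|z^k_{q,i}|\le Dx_i$, which completes (12).

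For $i<t$, item 2 of Lemma 3 and (17) give
$$
z^k_{q,i}-|z^k_{p,i}|\ge(\delta-9C\zeta)x_i\ge\tfrac\delta2x_i .
$$
For $i=t$, item 1 gives $z^k_{q,t}\ge3x_t$. This proves (13) and completes the induction.

**The final mask.** The initial point is not sparse, because $\epsilon_1>0$. Let $k$ be in phase $t<n$. Since $S_{t+1}(t-1)\ge S_{t+1}(t)-2\xi x_{t+1}$, Lemma 3 and (18) give $z^k_{q,t+1}\ge3x_{t+1}$. Step 1 gives $z^k_{p,t+1}\ge(1-2\zeta)x_{t+1}$. By (14), both weights survive the proximal step, as do the anchors. So the pruner does not stop before phase $n$.

In phase $n$, all anchors and $q$-weights of $w^{k+1}$ are bounded away from zero. A sparse iterate must therefore prune every $p$-weight. If no iterate is sparse, then Fact 1 and (12) give $r(w^k)\to0$, and admissibility implies $w_p^k\to0$.

**The losses.** For any $w$, write $V^\top(w-w^*)=(u,v)$ with $u,v\in\mathbb R^{2n}$. Then
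$$
L(w)\ge\|u\|^2+\|v\|^2+2\theta\langle v,Uu\rangle\ge(1-\theta^2)\|u\|^2 .
$$
If $w_p=0$, the first $n$ coordinates of $u$ are $-x$. Hence, in both cases above,
$$
L_{\rm prox}\ge(1-\theta^2)\|x\|^2 .
$$
On the other hand, take $v=-(\epsilon,0)$, $u=-\theta U^\top v$ and $w=w^*+V(u,v)$. All $q$-weights of $w$ vanish, so $w\in\mathbb S$. Its loss is $(1-\theta^2)\|\epsilon\|^2$. ∎

### A.5 Proof of Lemma 5

First let $r=r_{N:M}$ with $N\ge2$, and take $\mu_i=1$. Since $r[a,u]=a^{N-1}u^2$, conditions (5) and (6) become
$$
2\lambda_ka_i^{N-1}D^2\le\xi^2,\qquad\lambda_k(a_i/2)^{N-1}\xi^4>32 .
$$
Neither involves $x_i$. Given $k_{i-1}$, choose $a_i\in(0,1]$ small enough for the first condition. Then choose $k_i\ge k_{i-1}+K$ large enough for the second. Finally, choose $x_0$ so small that $8x_i\le a_i$ and $\epsilon_i\le1$ for all $i$.

Now let $r$ be admissible with $c(r)=0$. Consider a nonsparse cell $w$, with its $N+1$ largest magnitudes in positions $I$, and let $u$ be the smallest of these. Then $r(w)\ge r(u\mathbf 1_I)$ and $R_2(w)\le Mu^2/2$. There are finitely many sets $I$, so one of them satisfies
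$$
\inf_{u>0}\ r(u\mathbf 1_I)/u^2=0 .
$$
Use these positions, and set $a_i=D\tau_i\ge8\tau_i$. Given $k_{i-1}$, choose $u_i>0$ with
$$
8\lambda_{k_{i-1}}\,r[Du_i,Du_i]\le\xi^2u_i^2 .
$$
Then choose $k_i\ge k_{i-1}+K$ with
$$
\lambda_{k_i-K}\;r[\xi^2u_i/8,\ \xi^2u_i/8]>2u_i^2 .
$$
By monotonicity, (5) and (6) hold whenever $\tau_i\in[u_i/2,u_i]$. To arrange this, take $x_0$ so large that $x_i\ge u_i$ for all $i$, and set $\mu_i=\lceil x_i^2/u_i^2\rceil$. ∎

### A.6 Proof of Theorem 6

Masked minimization does not increase the loss, so Theorem 2 gives the upper bound.

For $1<\kappa\le3$, apply Lemmas 4 and 5 with $\sigma=1$. The constants $m$ and $C$ do not depend on $n$. Letting $n\to\infty$ gives
$$
\mathcal A(\kappa)\ge(1-2\theta+3\delta)^{-2}.
$$
Now let $\delta\to0$. This gives the stated value for $\kappa<3$, and infinity for $\kappa=3$. The case $\kappa>3$ follows because $\mathcal A$ is nondecreasing. For $\kappa=1$, we have $H=I$ and the pruner is optimal. ∎

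### A.7 Proof of Theorem 7

**Lower bound.** Since $\theta>1/2$, we may take $\delta=(2\theta-1)/4$. Then $\epsilon_i=0$ for $i>m$. With $\sigma=2^{1/m}$, Lemmas 4 and 5 give an instance of dimension $3nM$ with
$$
\frac{L_{\rm prox}}{L_{\rm opt}}\ge\frac{4^{n/m}}{4m(\kappa+4+2C)^2}.
$$
Here $m$ and $C$ depend only on $\kappa$. Other dimensions are obtained by appending uncoupled zero cells.

**Upper bound.** Put $\Lambda=2+(N+1)\kappa$. Start with $u=\bar w$, and throughout write $E=2\kappa\|w^*-u\|$. As long as $u$ has a nonzero entry of magnitude at most $\Lambda E$, set that entry to zero. Each deletion multiplies $E$ by at most $1+2\kappa\Lambda$. We end with $u\in\mathbb S$ whose nonzero entries exceed $\Lambda E$ in magnitude, and
$$
E\le2\kappa(1+2\kappa\Lambda)^d\|w^*-\bar w\| .
$$

We claim that $\|w^k-u\|\le E$ for all $k$. This holds for $k=0$. If it holds at time $k$, then
$$
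\|z^k-u\|=\|B(w^k-u)+H(w^*-u)\|\le\Big(1-\frac1{2\kappa}\Big)E .
$$
Fact 1 gives $\|f^k\|\le E$ and $\lambda_kr(w^{k+1})\le E^2/2$. On the support of $u$ we therefore have $|w_i^{k+1}|\ge(N+1)\kappa E$.

At these coordinates, stationarity of the proximal step gives $f_i^k=\lambda_k\partial_ir(w^{k+1})$. Each monomial of $r$ has $N+1$ factors, so
$$
\sum_{i\in\operatorname{supp}u}|f_i^k|\,|w_i^{k+1}|\le(N+1)\lambda_kr(w^{k+1})\le\frac{(N+1)E^2}2 .
$$
Thus $\sum_{i\in\operatorname{supp}u}|f_i^k|\le E/(2\kappa)$. Off the support of $u$ we have $|w_i^{k+1}|\le|z_i^k|$. Together these bounds prove the claim at time $k+1$.

Finally,
$$
L(w^k)\le\|w^k-w^*\|^2\le4E^2\le16\kappa^3(1+2\kappa\Lambda)^{2d}L_{\rm opt}.\qquad∎
$$

### A.8 Proof of Theorem 8

Write $c=c(r)$ and define
$$
G_k(\lambda)=\|e^k\|_{BH}^2+\min_w\big\{\|w-z^k\|^2+2\lambda r(w)\big\}.
$$
By (7), $G_k(\lambda)$ is the minimum of $L(w)+\|w-w^k\|_B^2+2\lambda r(w)$. It follows that $G_k(\lambda)>0$ and
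$$
G_{k+1}(\lambda_k)\le L(w^{k+1})+2\lambda_kr(w^{k+1})\le G_k(\lambda_k).\tag{19}
$$
Also $G_0(\lambda_0)\le\operatorname{dist}(w^*)^2\le\kappa L_{\rm opt}$. It remains to bound the growth of $G_k$ in $\lambda$.

The function $G_k$ is concave, hence locally Lipschitz on $(0,\infty)$. At a point of differentiability, let $w$ be a minimizer and put $X=\|w-z^k\|$, $Y=\sqrt{2\lambda r(w)}$ and $\ell=c\lambda$. Then $\lambda G_k'(\lambda)=Y^2$ and $\operatorname{dist}(w)\le Y/\sqrt\ell$. Therefore
$$
X^2+Y^2\le\operatorname{dist}(z^k)^2\le\big(X+Y/\sqrt\ell\big)^2 .
$$
For $\ell\ge1$, this implies $(\ell-1)Y\le2\sqrt\ell X$, and so $(\ell+1)^2Y^2\le4\ell(X^2+Y^2)$. Since $G_k\ge X^2+Y^2$, almost everywhere we have
$$
(\ln G_k)'(\lambda)\le\begin{cases}
1/\lambda,&c\lambda\le1,\\
4c/(1+c\lambda)^2,&c\lambda>1.
\end{cases}
$$
The integral of the right side over $[\lambda_0,\infty)$ is at most $2+\ln\max\{1,1/(c\lambda_0)\}$. Integrating over successive intervals $[\lambda_k,\lambda_{k+1}]$ and applying (19) gives
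$$
G_k(\lambda_k)\le8\kappa\max\{1,1/(c\lambda_0)\}\,L_{\rm opt}.
$$
By (19), this bounds both $L(w^{k+1})$ and $c\lambda_k\operatorname{dist}(w^{k+1})^2$, which proves the general claims.

For $r=R_2$, direct minimization gives
$$
G_k(\lambda)=\|e^k\|_{BH}^2+\frac\lambda{1+\lambda}\operatorname{dist}(z^k)^2 .
$$
Thus $\frac{1+\lambda}\lambda G_k(\lambda)$ is nonincreasing in $\lambda$, and it equals $\operatorname{dist}(w^*)^2$ for $k=0$. By (19),
$$
L(w^{k+1})\le\frac{1+\lambda_k}{\lambda_k}G_k(\lambda_k)\le\operatorname{dist}(w^*)^2\le\kappa L_{\rm opt}.\qquad∎
$$
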